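# On Typical Equilibria and Fragmentation in a Network Centrality Maximization Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the network formation game of Catalano, Castaldo, Como, and Fagnani, in which each of $n$ nodes places a prescribed number of out-links so as to maximize its PageRank. Its equilibria have been classified when all nodes have one link or all have two, and the available evidence suggests that they are mostly disconnected. We study the game as $n\to\infty$, with bounded out-degrees and an arbitrary fixed discount factor.

If all nodes have $d\ge3$ links and $dn$ is even, we prove that the strict equilibria, the recursive equilibria, and the undirected $d$-regular graphs coincide up to a vanishing fraction. In particular, almost all of these equilibria are connected. For unequal out-degrees, all at least three and subject to parity and density assumptions, we determine the discount factor above which recursive equilibria are exponentially rarer than undirected graphs. We also give profiles whose typical recursive equilibrium splits as the discount factor grows.

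The dynamics behaves differently. If a positive fraction of the nodes has the least out-degree, then best response from a uniformly random network retains forever a number of connected components that is of order $n$ in probability.

## 1 Introduction

When the nodes of a network are ranked by their PageRank [5], they have a reason to choose their links strategically. Catalano, Castaldo, Como, and Fagnani [7], extending [6], model this as a game in which node $i$ must place exactly $d_i$ out-links and is paid its own PageRank. They show that the game has a potential and that best responses are local. They also show that best response dynamics is absorbed in a subclass of the Nash equilibria, called recursive, which contains the strict ones.

The equilibria are classified in [7] when all out-degrees equal $1$ or all equal $2$. For other profiles, that paper gives necessary conditions, symmetric examples, results on potential maximizers for discount factors near $1$, and simulations. It concludes that equilibria are typically disconnected, and it asks whether there are thresholds in the discount factor $\beta$.

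The word "typically" may refer to most equilibria, or to the equilibria that the players reach. In this paper we study both meanings for large networks with bounded out-degrees, and find that they lead to opposite answers.

- **Most equilibria.** Let all out-degrees equal $d\ge3$, and let $dn$ be even. For every $\beta$, almost every recursive equilibrium is undirected, and almost every undirected $d$-regular graph is a strict equilibrium (Theorem 2). A typical recursive equilibrium is therefore a connected expander. A typical unrestricted Nash equilibrium has a core of about $2n/\log n$ nodes, nearly all in one component, into which the other nodes link (Theorem 3).
- **Dependence on $\beta$.** Let the out-degrees range from $a\ge3$ to $b>a$, each degree class having linear size and even total degree. There is an explicit $\beta^*$ below which typical recursive equilibria have one giant expanding component, and above which recursive equilibria are exponentially rarer than undirected graphs. For suitable two-class profiles and larger $\beta$, they split into two loosely connected parts (Theorem 1).
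- **The equilibria reached.** Let a positive fraction of the nodes have the least out-degree. For every $\beta$, best response dynamics from a uniformly random network keeps order $n$ closed cliques forever, in probability (Theorem 4). For bounded profiles, this proves the linear growth of the number of components seen in the simulations of [7].

Thus, with at least three links per node, fragmentation is produced by the dynamics, which selects a vanishing fraction of the recursive equilibria.

The description of best responses through hitting probabilities goes back to Hopcroft and Sheldon [13], whose players may choose how many links to place. The dependence of their equilibria on $\beta$ is studied in [8], undirected variants in [1], and a general class of games with a spanning tree potential in [9]. Counting equilibria and comparing them with the outcomes of a dynamics is familiar from statistical physics; see [10] for best-shot games. We know of no earlier asymptotic enumeration of the equilibria of a PageRank game.

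Our counting uses an idea of van der Hoorn, Lippner, and Mossel [12]: if edges are revealed in a suitable order, an edge that closes a triangle has only boundedly many possible positions. We combine it with the locality theorem of [7], and with the fact that a bounded-degree oriented graph has an acyclic subgraph containing more than half of its links [3].

The difficulty in Theorem 4 is of another kind. A closed clique is not safe, because nodes without in-links rewire at random and may eventually break it [7, Lemma 6], and we have no bound on how long they keep doing so. We show that the placements that endanger a given clique are at most of order $1/n$ times as frequent as placements that raise the potential by a constant. The potential can rise in this way only $O(n)$ times.

Section 2 recalls the game and collects some estimates. Section 3 counts equilibria for general profiles, and Section 4 sharpens the count for homogeneous ones. Section 5 treats the dynamics and depends only on Section 2. Section 6 lists what remains open.

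Throughout, $\beta$ and the bounds on the out-degrees are fixed, and $n\to\infty$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. "Almost all" means all but a fraction tending to zero.

## 2 Centrality Games and Hitting Probabilities

### 2.1 The Game

Let $\mathcal V$ be a set of $n$ nodes with out-degrees $d_i$, whose minimum is $a\ge1$ and whose maximum is $b$. A *configuration* $x$ assigns to every node $i$ a set $x_i\subseteq\mathcal V\setminus\{i\}$ of size $d_i$. We write $i\to j$ if $j\in x_i$, and set $R_{ij}=1/d_i$ in that case and $R_{ij}=0$ otherwise. The utility of $i$ is the $i$-th entry of $(1-\beta)(I-\beta R^\top)^{-1}\eta$, where $\beta\in(0,1)$ and $\eta$ is a positive probability vector.

A pair with $i\to j$ and $j\to i$ is an *undirected link*. A link whose reverse is absent is *one-way*, and $D(x)$ is the number of one-way links. Links of both kinds are called *edges*, and distances ignore their directions. The set of configurations with $D(x)=0$ is $\mathcal U$.

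Components of a configuration are strongly connected components. A component is a *sink* if no link leaves it, and a *source* if it is not a sink and no link enters it.

A configuration is *recursive* if, after any sequence of single-player best responses, a further such sequence leads back to it. We write $\mathcal X^\bullet$ and $\mathcal X^\circ$ for the sets of strict and of recursive equilibria. In the *best response dynamics*, every node updates at the rings of an independent Poisson clock of rate one and picks a best response uniformly at random. This is the dynamics of [7], run in continuous time.

Consider a random walk that follows $R$ and is killed with probability $1-\beta$ before each step. Let $h_i(j)$ be the probability that it visits $i$ when started at $j$. Then $h_i$ does not depend on $x_i$, and
$$h_i(i)=1,\qquad h_i(j)=\frac{\beta}{d_j}\sum_{k\in x_j}h_i(k)\quad(j\ne i).\tag{1}$$
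Call $i$ *free* if fewer than $d_i$ other nodes can reach it. The normalized hitting times of [7] equal $(1-h_i(j))/(1-\beta)$, so the results that we need from that paper read as follows.

**Lemma 1** ([7, Propositions 2 and 3, Theorems 1 and 2, Lemmas 2 and 4, Corollary 1]).

1. *The best responses of $i$ are the sets of $d_i$ other nodes with the largest values of $h_i$.*
2. *Suppose that $i$ is not free and $x_i$ is a best response. Then every $j\in x_i$ has an out-neighbor $k\in x_i\cup\{i\}$ with $h_i(k)>h_i(j)$, and so reaches $i$ within $b$ steps. If $i$ is free, its best responses are the actions containing all other nodes that reach it.*
3. *Every component of a Nash equilibrium is a sink or a source. A source has at most $b$ nodes, and is a clique if $a=b$. A recursive equilibrium has at most one source.*
4. *Strict equilibria are recursive, and recursive configurations are Nash equilibria. The set $\mathcal X^\circ$ is invariant under best responses and almost surely absorbs the dynamics.*

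We use the potential in its determinant form $\Phi(x)=-\log\det(I-\beta R)$. Put $F_i=\frac\beta{d_i}\sum_{j\in x_i}h_i(j)$ and $G=(I-\beta R)^{-1}$. Then $G_{ii}=1/(1-F_i)$ and $G_{ji}=h_i(j)G_{ii}$. By Cramer's rule, $\det(I-\beta R)$ is $1-F_i$ times a minor that does not depend on $x_i$. This gives the following property.

> **(P)** Best responses never decrease $\Phi$. If $i$ could replace an out-neighbor by a node whose value of $h_i$ is larger by $\varepsilon$, then a best response of $i$ increases $\Phi$ by at least $\beta\varepsilon/b$.

### 2.2 Trees

The definition of $h_i$ also makes sense on infinite graphs. We often use the following truncation principle.

> **(T)** If two graphs have the same out-links at all nodes that $j$ reaches within $r$ steps, then their values of $h_i(j)$ differ by at most $\beta^r$.

If every path from $w$ to $i$ passes through $k$, then $h_i(w)=h_k(w)h_i(k)$. Hence, if $\{i,j\}$ is a bridge of an undirected graph, (1) gives
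$$h_i(j)=\Big(d_j/\beta-\sum_{k\in x_j\setminus\{i\}}h_j(k)\Big)^{-1}.\tag{2}$$
For $d\ge3$, let $u_d$ be the solution in $(0,\frac1{d-1})$ of
$$1/u_d+(d-1)u_d=d/\beta.\tag{3}$$
This is the value of $h_i(j)$ when the branch behind $j$ is an infinite tree whose nodes all have degree $d$. It satisfies $\beta/d<u_d\le\beta/(d-1)$.

An undirected configuration is a strict equilibrium as soon as $h_i(j)>h_i(w)$ for all $i$, all $j\in x_i$, and all $w$ at distance two from $i$. Indeed, a walk from a farther node must pass through such a $w$.

**Lemma 2.** *Let $a\ge3$ and $u_b>u_a^2$. Then every undirected configuration whose girth exceeds a suitable constant is a strict equilibrium.*

*Proof.* On an infinite tree, the values $h_i(j)$ for adjacent nodes are the limits of the iteration of (2) started from zero. The right-hand side of (2) increases with each $h_j(k)$, and $d/\beta-(d-1)h$ increases with $d$ when $0\le h\le1$. So, if all degrees lie in $[a,b]$, neighbors satisfy $u_b\le h_i(j)\le u_a$, and nodes at distance two satisfy $h_i(w)\le u_a^2$. The claim follows from (T). ∎

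### 2.3 Cliques and Sources

A *full clique* is a set of $a+1$ nodes of out-degree $a$ that all link to each other. It is a sink. A *small source* is a set of $m\le a$ nodes of out-degree $a$ that all link to each other and receive no link from outside. Its members are free, and each has $a-m+1$ *outside links* that it may place anywhere outside the set.

Node $i$ is *saturated* if every other node that $i$ reaches within two steps has out-degree $a$ and links to $i$. Put
$$t=\beta/a,\qquad \bar h=\frac{t}{1-(a-1)t}.$$

**Lemma 3.** *There are constants $\phi,c>0$ such that the following hold in every configuration.*

1. *For $j\ne i$ we have $h_i(j)\le\bar h$. Equality holds within a full clique. It always implies that $d_j=a$, that $j\to i$, and that $h_i=\bar h$ on $x_j\setminus\{i\}$.*
2. *If $N_{\rm c}$ nodes lie in full cliques and $N_{\rm u}$ nodes are unsaturated, then*
$$n-N_{\rm c}\le(b+1)N_{\rm u},\qquad \phi N_{\rm c}\le\Phi\le\phi n-cN_{\rm u}.$$
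3. *Let $K$ be a small source of size $m$, and let $i\notin K$ be unsaturated. Suppose that every member of $K$ places its outside links on $i$ and on the same $a-m$ out-neighbors of $i$. Then a best response of $i$ increases $\Phi$ by at least $c$.*

*Proof.* (1) The largest value $h^*<1$ of $h_i$ off $i$ satisfies $h^*\le\beta(\frac1a+(1-\frac1a)h^*)$, so $h^*\le\bar h$. The statements on equality follow from equation (1). The same equation shows that $h_i(j)\le\bar h-c$ if $d_j>a$ or $j\not\to i$. Applying it once more, we get
$$\mu_i:=\min_{j\in x_i}h_i(j)\le\bar h-c\quad\text{for every unsaturated } i,\tag{4}$$
where $c>0$ depends only on $a$, $b$ and, continuously, on $\beta$.

(2) If $j$ and all its out-neighbors are saturated, then $x_j\cup\{j\}$ is a full clique. So a saturated node outside the full cliques has an unsaturated out-neighbor, which links back to it. This gives the first inequality. For the second, integrate
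$$\beta\,\partial_\beta\Phi=\operatorname{tr}G-n=\sum_i\frac{F_i}{1-F_i}$$
over the discount factor. We have $0\le F_i\le\beta\bar h$, with equality on the right in full cliques, and with a gap at unsaturated nodes by (4).

(3) The members of $K$ have a common value $H$ of $h_i$, and $H\ge t(1+(a-m)\mu_i+(m-1)H)$. Rearranging,
$$(1-(m-1)t)(H-\mu_i)\ge(1-(a-1)t)(\bar h-\mu_i).$$
Since $x_i\cap K=\emptyset$, the claim follows from (4) and (P). ∎

## 3 Typical Equilibria for General Out-Degree Profiles

In this section $a\ge3$. Put
$$\Sigma=\sum_id_i,\qquad M=\frac{(\Sigma/\mathrm e)^{\Sigma/2}}{\prod_id_i!}.$$
For even $\Sigma$, the *pairing model* gives node $i$ a set of $d_i$ half-edges and chooses uniformly among the $(\Sigma-1)!!\le\sqrt2(\Sigma/\mathrm e)^{\Sigma/2}$ perfect matchings of all half-edges. For every fixed $g$, the result is simple and has girth above $g$ with probability bounded away from zero [4]. So $|\mathcal U|$, and the number of graphs in $\mathcal U$ of girth above $g$, are both of order $M$.

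### 3.1 Scarcity of One-Way Links

Call a Nash equilibrium *closed* if it has no source. Deleting the sources of any Nash equilibrium leaves a closed equilibrium on the remaining nodes.

In a closed equilibrium no node is free. By Lemma 1, every node reaches each of its in-neighbors within $b$ steps, so it meets at most $\Delta=b^{b+1}$ edges. Moreover, for each one-way link $e=(i,j)$ we can fix a node $k\in x_i\cap x_j$ with $h_i(k)>h_i(j)$. Let $T_e$ be the triangle $\{i,j,k\}$.

Fix $r\ge1$. Take all edges having an endpoint within distance $r$ of an endpoint of a one-way link. The connected pieces of this subgraph, with directions ignored for connectivity, are the *defects* of the equilibrium. A defect with $D$ one-way links has at most $CD$ edges and contains the triangles of these links.

Given an ordering of the edges of a defect, call an edge *closing* if it forms a triangle with two earlier edges.

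**Lemma 4.** *Let a defect have $D$ one-way links. Suppose that its nodes are partitioned into blocks, that $D'$ one-way links lie inside blocks, and that these contain no directed cycle. Then some ordering has at least $(D+D')/2$ closing edges. One can always take $D'\ge\nu(D):=\lceil D/(2\Delta)\rceil$.*

*Proof.* Order each block so that heads precede tails, and put the blocks in uniformly random order. List the undirected links first. Then list the one-way links in the order of their tails, and those with the same tail $i$ by decreasing value of $h_i$ at the head.

If $j$ precedes $i$, the one-way link $e=(i,j)$ comes after both other edges of $T_e$. This holds surely inside a block, and with probability $1/2$ for the other one-way links. The first claim follows by taking expectations. For the second, use as blocks the pairs of a maximal matching of one-way links, and singletons. ∎

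Give a subgraph $H$ with $m$ undirected links and $D$ one-way links the weight
$$w(H)=b^{2m+D}n^{-m-D/2}.$$
Suppose that a configuration contains $H$ and has no other one-way link. Its remaining edges form an undirected graph with prescribed degrees $d_i'$, whose sum is $\Sigma'=\Sigma-2m-D$. Since $\Sigma/\mathrm e\ge n$, the number of such configurations is at most
$$\frac{\sqrt2\,(\Sigma'/\mathrm e)^{\Sigma'/2}}{\prod_id_i'!}\le\sqrt2\,M\,w(H).$$
Let $W_D$ be the total weight of the subgraphs with $D$ one-way links that occur as a defect of some closed equilibrium on $\mathcal V$. Weights multiply over defects. Therefore, for every $\zeta\ge1$,
$$\sum_{x\text{ closed},\ D(x)\ge1}\zeta^{D(x)}\le\sqrt2\,M\Big(\exp\Big(\sum_{D\ge1}\zeta^DW_D\Big)-1\Big).\tag{5}$$

**Proposition 1.** *We have $W_D\le C^Dn^{1-\nu(D)/2}$. Consequently,*
$$\sum_x2^{D(x)}\le M\mathrm e^{O(\sqrt n)},\qquad\sum_xn^{D(x)/(8\Delta)}\le M\mathrm e^{O(n^{3/4})},\tag{6}$$
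*where the sums run over either the closed or the recursive equilibria.*

*Proof.* Consider defects with $v$ nodes, $E=m+D$ edges, and an ordering with $q\ge(D+\nu(D))/2$ closing edges. The non-closing edges connect the defect, so $E-q\ge v-1$. The nodes and the non-closing edges can thus be chosen in at most
$$\binom nv\binom{v^2}{E-q}\le C^D(n/v)^v\,v^{E-q}\le C^Dn^{E-q+1}$$
ways.

To specify the rest, color the edges properly with $2\Delta$ colors. Record the color and direction of each non-closing edge. At one endpoint of each closing edge, record its color, its direction, and the colors of the two earlier edges that lead to its other endpoint. There are $C^D$ possible records. They determine the defect: one repeatedly inserts a closing edge whose two-edge path is already present.

Multiplying by the weight gives $C^Dn^{1+D/2-q}$. Summing over $v,E,q$ gives the bound on $W_D$.

Since $D\le2\Delta\nu(D)$, the inner sum in (5) is $O(\sqrt n)$ for $\zeta=2$ and $O(n^{3/4})$ for $\zeta=n^{1/(8\Delta)}$. This proves (6) for closed equilibria. A recursive equilibrium has at most one source, of at most $b$ nodes, which changes the bounds by a factor $n^{O(1)}$. ∎

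### 3.2 Comparison with the Pairing Model

Let $\Sigma$ be even, so that $D(x)$ is even. To form a *completion* of $x$, assign the out-links of each node to its half-edges, pair the two half-edges of each undirected link, and pair the remaining $D(x)$ half-edges by any fixed rule.

**Lemma 5.** *Fix $\lambda>0$. If all completions of all members of $\mathcal B\subseteq\mathcal X^\circ$ lie in an event of probability at most $\mathrm e^{-\lambda n}$ in the pairing model, then $|\mathcal B|\le M\mathrm e^{-\lambda n/(24\Delta)+o(n)}$.*

*Proof.* Put $D_0=\lambda n/(3\log n)$. By (6), the members with $D(x)>D_0$ satisfy the bound. Every configuration has $\prod_id_i!$ assignments, and a given pairing arises from at most $(\Sigma n)^D$ assigned configurations with $D$ one-way links. So the other members number at most
$$\sqrt2\,M\mathrm e^{-\lambda n}(D_0+1)(\Sigma n)^{D_0}=M\mathrm e^{-\lambda n/3+o(n)}.\qquad∎$$

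We also need a standard expansion estimate, which we prove for completeness.

**Lemma 6.** *For every $\varepsilon>0$ there are $\delta,\lambda>0$ such that, for large $n$, the following holds in the pairing model with probability at least $1-\mathrm e^{-\lambda n}$. Every set $S$ with $\varepsilon n\le|S|\le n/2$ is joined to its complement by at least $\delta n$ edges.*

*Proof.* Let $\Sigma_S$ be the total degree of $S$, and put $B=\binom\Sigma{\Sigma_S}\ge2^{\varepsilon n}$. The probability of exactly $k$ crossing edges is
$$2^k\binom{\Sigma/2}k\binom{\Sigma/2-k}{(\Sigma_S-k)/2}B^{-1}\le2^k\binom{\Sigma}kB^{-1/2}.$$
If $S$ contains $s_d$ of the $n_d$ nodes of degree $d$, then $B\ge\prod_d\binom{n_d}{s_d}^d$. So at most $B^{1/3}$ sets have these values $s_d$. A union bound gives $n^{O(1)}2^{\delta n}\binom\Sigma{\lceil\delta n\rceil}2^{-\varepsilon n/6}$, which is exponentially small for small $\delta$. ∎

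### 3.3 A Threshold in the Discount Factor

Let $3\le a<b$. From (3),
$$\frac{\mathrm d\log u_d}{\mathrm d\log\beta}=\frac{1+(d-1)u_d^2}{1-(d-1)u_d^2}\in\Big(1,\frac d{d-2}\Big).$$
Since $b\ge4$, the ratio $u_a^2/u_b$ increases strictly with $\beta$, from $0$ to $(b-1)/(a-1)^2$. If $b-1>(a-1)^2$, let $\beta^*\in(0,1)$ be the unique solution of
$$u_b=u_a^2.$$
Otherwise put $\beta^*=1$.

**Theorem 1 (Typical equilibria for unequal out-degrees).** *Let $3\le a<b$. Suppose that, for each out-degree $d$ that occurs, the number $n_d$ of nodes with that out-degree satisfies $n_d/n\to p_d>0$, and $dn_d$ is even. Below, "almost all equilibria" may be read in either $\mathcal X^\bullet$ or $\mathcal X^\circ$.*

1. *For every $\beta$, almost all equilibria have $o(n)$ one-way links and $o(n)$ components.*
2. *If $\beta<\beta^*$, then*
$$c|\mathcal U|\le|\mathcal X^\bullet|\le|\mathcal X^\circ|\le\mathrm e^{C\sqrt n}|\mathcal U|.$$
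*For every $\varepsilon>0$ there is $\delta>0$ such that, in almost all equilibria, every set $S$ with $\varepsilon n\le|S|\le n/2$ is joined to its complement by at least $\delta n$ undirected links. In particular, one component has $n-o(n)$ nodes.*
3. *If $\beta>\beta^*$, then*
$$\mathrm e^{-Cn}|\mathcal U|\le|\mathcal X^\bullet|\le|\mathcal X^\circ|\le\mathrm e^{-cn}|\mathcal U|.$$
4. *Suppose that only the out-degrees $a$ and $b$ occur, that $p_b<1/(1+ab)$, and that $\beta>\frac{a^2(a-1)}{b(a-2)}$. Then almost all equilibria split into two sets of at least $cn$ nodes each, with $o(n)$ links between them.*

*Proof.* (1) Put a regular graph of large girth on each degree class. Lemma 2, applied to each class, shows that the union is a strict equilibrium. Hence
$$|\mathcal X^\bullet|\ge M\mathrm e^{-Cn}\quad\text{for every }\beta.\tag{7}$$
By (6), almost all equilibria then have $D(x)=O(n/\log n)$.

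Fix $r$. Call a node *good* if the edges with an endpoint within distance $r$ of it form a tree of undirected links. Degrees are bounded, so if $D(x)=o(n)$ and $\varepsilon n$ nodes are not good, there are $k=\lfloor\varepsilon'n\rfloor$ node-disjoint cycles of undirected links, each of length at most $2r+2$. Here $\varepsilon'>0$ is a small constant.

In the pairing model the expected number of such families is at most $C^k/k!$, which decays faster than any exponential in $n$. By Lemma 5 and (7), almost all equilibria have only $o(n)$ nodes that are not good. A component containing a good node has more than $r$ nodes. As $r$ is arbitrary, this proves the claim.

(2) The lower bound follows from Lemma 2, and the upper bound from (6). Since $|\mathcal X^\bullet|\ge cM$, Lemmas 5 and 6 give the expansion property, after discarding the $o(n)$ edges added by the completion. Now take $\varepsilon<1/4$. If no connected piece of the graph of undirected links had more than $(1-\varepsilon)n$ nodes, some union of pieces would have between $\varepsilon n$ and $n/2$ nodes, contradicting expansion.

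(3) The lower bound is (7). Call a good node $i$ *unstable* if, within distance $r$, one branch at $i$ consists of nodes of degree $b$ and another of nodes of degree $a$. By (T), the neighbor of $i$ in the first branch has $h_i$ close to $u_b$. A node at distance two in the second branch has $h_i$ close to $u_a^2>u_b$. So, for large $r$, an equilibrium has no unstable node, and its completions have at most $CD(x)$ of them.

In the pairing model the expected number of unstable nodes is at least $cn$, and switching two pairs changes their number by $O(1)$. By the switching form of Azuma's inequality [15, Theorem 2.19], there are at least $cn/2$ of them except with exponentially small probability. Lemma 5 now handles the equilibria with $D(x)\le c'n$, for a small $c'>0$, and (6) handles the others.

(4) In an infinite tree with degrees $a$ and $b$, consider a path $j,i,k,w$ with $d_j=b$ and $d_k=d_w=a$. By (2) and $u_a<1/(a-1)$,
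$$h_i(j)\le\frac{\beta}{b(1-u_a)}\le\frac{\beta(a-1)}{b(a-2)}<\frac{\beta^2}{a^2}\le h_i(w).$$
By (T), for large $r$, such a path in an equilibrium cannot end at a good node $w$.

Let $S$ be the set of nodes within distance two of a node of degree $b$. As all but $o(n)$ nodes are good,
$$n_b\le|S|\le(1+ab)n_b+o(n).$$
Any edge between $S$ and its complement has an endpoint $w$ at distance exactly three from the nodes of degree $b$. A shortest path to $w$ has the form just considered, so $w$ is not good. There are therefore $o(n)$ such edges. ∎

**Remark 1.** The bounds following (3) give $\beta^*\ge\min\{1,(a-1)^2/b\}$. For large $a$ and $b>a^2(a-1)/(a-2)$, the bounds on $\beta$ in parts 2 and 4 are both $(1+O(1/a))\,a^2/b$. For the profiles of part 4, the typical equilibrium thus changes from expanding to split within a window of relative width $O(1/a)$.

## 4 Typical Equilibria for Homogeneous Out-Degree Profiles

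In this section every node has out-degree $d\ge3$. We write $u=u_d<1/2$, and recall that $t=\beta/d$.

### 4.1 Random Regular Graphs Are Equilibria

**Proposition 2.** *Let $dn$ be even. Almost all undirected $d$-regular graphs are strict equilibria for all $\beta\in(0,1)$ simultaneously.*

*Proof.* For $\beta\le1/2$, in any undirected $d$-regular graph, a neighbor $j$ and a non-neighbor $w$ of $i$ satisfy $h_i(w)\le\beta\bar h<t\le h_i(j)$. So let $\beta>1/2$.

First consider an infinite connected $d$-regular graph $\mathbb G$ with at most one cycle. Suppose that $i$ and $w$ lie on a cycle of length $\ell$, at $s$ steps from each other. Along the cycle, (1) becomes $(u+1/u)h(s)=h(s-1)+h(s+1)$, so
$$h_i(w)=\frac{u^s+u^{\ell-s}}{1+u^\ell}.$$
For non-adjacent nodes this is at most $2u^2/(1+u^4)\le\frac{16}{17}u$. For adjacent nodes it lies between $u$ and
$$\hat u=\frac u{1-u+u^2}\le\tfrac43u.$$

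For a bridge, (2) reads $1/h_i(j)=1/u-\sum_k(h_j(k)-u)$, with at most two nonzero terms. Since $2(\hat u-u)\le1-u=1/u-1/\hat u$, induction on the distance from the cycle gives $u\le h_i(j)\le\hat u$ for bridges too. Any remaining pair of nodes is separated by a cut node, so it satisfies $h_i(w)\le\hat u^2\le\frac89u$. As $u\ge1/(2d)$ and $G_{ii}\ge1$, every neighbor $j$ and non-neighbor $w$ of $i$ in $\mathbb G$ satisfy
$$G_{ji}-G_{wi}=\sum_{k\ge0}\beta^k\big((R^k)_{ji}-(R^k)_{wi}\big)\ge\frac1{34d}.\tag{8}$$

Orient $\mathbb G$ so that every node has one outgoing edge. Summing
$$2|f(v)f(v')|\le\sqrt{d-1}\,f(v)^2+f(v')^2/\sqrt{d-1}$$
over the oriented edges $(v,v')$ shows that $\|R\|\le2\sqrt{d-1}/d<1$ on $\mathbb G$. By Friedman's theorem [11], almost all $d$-regular graphs satisfy the same bound, up to an arbitrarily small constant, on the orthogonal complement of the constant vectors. In both cases the terms of the series in (8) are at most $2\rho^k$ in absolute value, with $\rho<1$ independent of $\beta$.

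For fixed $r$, in almost all $d$-regular graphs every ball of radius $r+2$ contains at most one cycle [15]. For $w$ at distance two from $i$, the first $r$ terms of the series then agree with those of some $\mathbb G$. Taking $r$ large gives $G_{ji}>G_{wi}$, and hence $h_i(j)>h_i(w)$, for all $\beta\in(1/2,1)$. ∎

### 4.2 Strict and Recursive Equilibria

The factor $\mathrm e^{O(\sqrt n)}$ in (6) comes from a few small defects. We now show that these cannot occur in a homogeneous game. The *cycle rank* of a connected graph is its number of edges, minus its number of nodes, plus one.

**Lemma 7.** *If $r$ is large enough in terms of $d$ and $\beta$, every defect with $D$ one-way links has cycle rank greater than $D/2+1$.*

*Proof.* Suppose that a defect has cycle rank at most $D/2+1$. Then no ordering has more than $D/2+1$ closing edges. We first find the possible shapes and then exclude them.

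No triangle $T_e$ consists of three one-way links, since Lemma 4 would then apply with $D'=3$. If $T_e$ contains a second one-way link, call it $f(e)$. List the undirected links first, then one link from each cycle of the partial map $f$, and then the other one-way links, each after its image under $f$. In this ordering all one-way links are closing, except possibly one per cycle of $f$.

For $e=(i,j)$, the link $f(e)$ is either $(i,k)$ with $h_i(k)>h_i(j)$, or $(j,k)$ with $\{i,k\}$ undirected. Call the second case an *advance*. A cycle of $f$ must contain an advance, and its advances trace a closed walk of one-way links, so it contains at least three.

Suppose that a cycle of length at most four had exactly three advances. Two would be consecutive, say $(i,j)\mapsto(j,k)\mapsto(k,\cdot)$, and the third would have to follow a one-way link $(k,i)$. But $\{i,k\}$ is undirected. Hence every cycle has length at least four, and a cycle of length four consists of advances.

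It follows that $3D/4\le D/2+1$, so $D\le4$. Two cases remain.

*Case 1: $f$ has a cycle.* Then $D=4$, the one-way links are $1\to2\to3\to4\to1$, and $\{1,3\}$ and $\{2,4\}$ are undirected. These six edges already have cycle rank three, so the rest of the defect consists of undirected trees attached to them. Extend these to infinite trees of degree $d$. With $h=h_1$ and $\lambda=u+1/u$, equation (1) gives
$$\lambda h(2)=h(3)+h(4),\qquad\lambda h(4)=1+h(2).$$
Thus $(\lambda+1)(h(4)-h(2))=1-h(3)\ge1-\beta$. By (T), for large $r$, node $1$ strictly prefers $4\notin x_1$ to $2\in x_1$. This is a contradiction.

*Case 2: $f$ has no cycle.* Then $D\le D/2+1$, so $D\le2$, and the triangles $T_e$ generate all cycles of the defect. We claim that there is a one-way link $e=(i,j)$ such that both other edges of $T_e$ are undirected, and at most two out-links of $j$ lie in a triangle or lead towards one.

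This is clear if $D=1$. If two triangles share an edge, take a link on which $f$ is undefined. The triangles span four nodes and $i\notin x_j$, so the claim holds. If they share no edge, $f$ is undefined on both links. Then either the two links have the same head, which has one out-link in each triangle, or one of the heads lies outside the other triangle. This proves the claim.

As $d\ge3$, node $j$ has an out-neighbor $w$ behind which the defect is an undirected tree. By (T), $h_j(w)\le u+\beta^{r-1}$. On the other hand, $i$ and the third node of $T_e$ link to each other and to $j$. Therefore
$$h_j(i)\ge\frac t{1-t}=\frac1{d/\beta-1}>\frac1{d/\beta-(d-1)u}=u.$$
For large $r$, node $j$ strictly prefers $i\notin x_j$ to $w\in x_j$, again a contradiction. ∎

**Theorem 2 (Asymptotic classification for $d\ge3$).** *Fix $d\ge3$ and $\beta\in(0,1)$, and let $n\to\infty$ with $dn$ even. Then*
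$$|\mathcal X^\bullet\mathbin\triangle\mathcal U|=o(|\mathcal U|),\qquad|\mathcal X^\circ\mathbin\triangle\mathcal U|=o(|\mathcal U|).$$
*In particular,*
$$|\mathcal X^\bullet|\sim|\mathcal X^\circ|\sim\sqrt2\,\mathrm e^{-(d^2-1)/4}\,\frac{(dn/\mathrm e)^{dn/2}}{(d!)^n}.$$
*Almost all strict equilibria, and almost all recursive equilibria, are undirected and connected, and remain strict equilibria for every other discount factor.*

*Proof.* Fix $r$ as in Lemma 7. Defects with $D\le4\Delta$ have finitely many shapes. A shape with $v$ nodes, $m$ undirected links and cycle rank $\kappa$ has total weight
$$O(n^{v-m-D/2})=O(n^{1+D/2-\kappa})=O(n^{-1/2}).$$
For $D>4\Delta$ we have $\nu(D)\ge3$, so Proposition 1 gives $\sum_{D>4\Delta}W_D=O(n^{-1/2})$. By (5), only $O(Mn^{-1/2})$ closed equilibria have a one-way link.

Next suppose that a recursive equilibrium has a source $K$. By Lemma 1, $K$ is a small source. For any $i\notin K$, its members can reach the placement in part 3 of Lemma 3 by best responses, and the result must be a Nash equilibrium. So every node outside $K$ is saturated, and these nodes form full cliques. There are at most $n^{n+O(1)}=o(M)$ such configurations.

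We have shown that $|\mathcal X^\circ\setminus\mathcal U|=o(|\mathcal U|)$. Together with Proposition 2 and $\mathcal X^\bullet\subseteq\mathcal X^\circ$, this proves the first claim. The formula is the count of regular graphs in [2, 4], and connectivity follows from [11]. ∎

### 4.3 Unrestricted Nash Equilibria

A general Nash equilibrium may have many sources. Call the union of its sinks its *core*. Every node outside the core links into it.

**Theorem 3 (Core and periphery).** *Fix $d\ge3$ and $\beta\in(0,1)$. In almost all Nash equilibria the core has $(2+o(1))n/\log n$ nodes, and all but a vanishing fraction of them lie in a single sink.*

*Proof.* Let $M_N$ be the value of $M$ on $N$ nodes, and put
$$L(N)=\binom nNM_N\binom Nd^{n-N}.$$
An equilibrium with a core of size $N$ consists of a closed equilibrium on the core and of small sources whose outside links enter the core.

*Upper bounds.* A source of size $m$ has $m(m-1)$ internal links, and at most $n^{m-1}$ choices given its least member. So the equilibria with $N<n^{0.9}$ number at most $C^nn^{0.9dn}$.

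Let $N\ge n^{0.9}$. A source of size $m$ has at most $CN^{-m(m-1)}\binom Nd^m$ placements. Sources with $m\ge2$ therefore multiply the count by at most
$$\exp\Big(C\sum_{m=2}^dn^mN^{-m(m-1)}\Big)=\mathrm e^{O(n^{0.2})}.$$
By (6), at most $L(N)\mathrm e^{O(\sqrt n)}$ equilibria have a core of size $N$.

*Lower bound.* Let $dN$ be even and $N$ be of order $n/\log n$. Choose an undirected strict equilibrium on the core, in at least $cM_N$ ways. Let every other node $z$ link to $d$ core nodes at mutual distances above $2r$. These placements are a fraction $(1-O(1/N))^{n-N}\ge n^{-C}$ of all placements. For large $r$, every core node $i$ and every $j\in x_i$ satisfy
$$h_i(z)\le t(1+d\beta^r)<t+t^3\le h_i(j).$$
We thus obtain at least $L(N)n^{-C}$ equilibria. Parity is immaterial, since $|\log L(N+1)-\log L(N)|=O(\log n)$ in this range.

*Comparison.* For $N=yn/\log n\ge n^{0.9}$,
$$\log L(N)=dn\log\frac n{\log n}-n\log d!+dn\Big(\log y-\frac y2\Big)+o\big((1+y)n\big).$$
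The function $\log y-y/2$ has its unique maximum at $y=2$. This proves the claim on the size of the core.

Finally, let $\varepsilon<1/4$. If no sink has more than $(1-\varepsilon)N$ nodes, the core splits into closed equilibria of sizes $s$ and $N-s$, with $\varepsilon N\le s\le N/2$. Since
$$\binom NsM_sM_{N-s}\le M_N\binom Ns^{1-d/2},$$
there are at most $L(N)\mathrm e^{-cN+O(\sqrt n)}$ such equilibria. This is negligible. ∎

## 5 Best Response Dynamics from a Random Network

We return to general profiles, and now allow any $a\ge1$. Let $X(s)$ be the configuration at time $s$.

**Theorem 4 (Permanent fragmentation).** *Fix $1\le a\le b$, $p>0$ and $\beta\in(0,1)$. Suppose that all out-degrees lie in $[a,b]$, that at least $pn$ of them equal $a$, and that $X(0)$ is uniformly random. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all large $n$,*
$$\mathbb P\big(X(s)\text{ contains at least }c_\varepsilon n\text{ full cliques for every }s\ge1\big)\ge1-\varepsilon.$$
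*On this event, the recursive equilibria in which the dynamics is absorbed have at least $c_\varepsilon n$ components.*

Under the assumptions of Theorem 1 or Theorem 2, such equilibria are a vanishing fraction of $\mathcal X^\circ$. We prove Theorem 4 after four lemmas.

### 5.1 Formation of Cliques

We say that an update *chooses* $v$ if the new action contains $v$.

**Lemma 8.** *In every configuration, updates that choose a given node $v$ occur at total rate at most $C$.*

*Proof.* At most $C$ nodes can be reached from $v$ within $b$ steps. By Lemma 1, any other node can choose $v$ only if it is free and is not reached by $v$. It then does so with probability at most $b/(n-b)$. ∎

**Lemma 9.** *With probability tending to one, $X(1)$ contains at least $cn$ full cliques that receive no link from outside.*

*Proof.* A *seed* is a set of $a+1$ nodes of out-degree $a$ that receives no link from outside, and in which all members link to one member, its center.

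A node of out-degree $a$ has, in $X(0)$, probability at least $c$ of having exactly $a$ in-neighbors, all of out-degree $a$ and in-degree zero. A seed of this form meets at most $a^2$ others of this form. So the largest number of disjoint seeds has mean at least $cn$. Changing one action changes this number by at most $b+1$. By the bounded differences inequality [14], there are $cn$ disjoint seeds with probability tending to one. Fix such a family.

Order each seed with its center first. Declare it spoiled once a member updates out of turn or an outside node chooses a member. By Lemma 8 this happens at rate at most $C$. In an unspoiled seed, each member is reached at its turn by exactly the other $a$ members, and so links to them. After $a+1$ turns the seed is a full clique.

Let $S_k(s)$ count the unspoiled seeds that have completed exactly $k$ turns, and put $S_{-1}=0$. The drift of $S_k$ is at least $S_{k-1}-CS_k$. Its jumps are bounded and occur at rate at most $n$. By Doob's inequality, with probability tending to one,
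$$\mathrm e^{Cs}S_k(s)\ge S_k(0)+\int_0^s\mathrm e^{Cs'}S_{k-1}(s')\,\mathrm ds'-n^{2/3}$$
for all $s\le1$ and $k\le a+1$. By induction on $k$,
$$S_{a+1}(1)\ge\mathrm e^{-C}S_0(0)/(a+1)!-o(n).\qquad∎$$

### 5.2 Two Bounds from the Potential

The next two lemmas hold for every initial configuration. Fix $r$ with $\beta^r\le\frac12(\beta/b)^{b+1}$. Call $v$ *restless* if both of the following hold:

- some out-neighbor of $v$ cannot reach $v$ within $r$ steps;
- some node outside $x_v\cup\{v\}$ can reach $v$.

Let $N_{\rm r}(s)$ be the number of restless nodes. A *recovery* is a pair consisting of a node and a time at which that node stops being restless.

**Lemma 10.** *We have $\mathbb E\int_0^\infty N_{\rm r}(s)\,\mathrm ds\le Cn$, and the expected total number of recoveries is at most $Cn$.*

*Proof.* If a node outside $x_v\cup\{v\}$ reaches $v$, then the last such node on a shortest path does so within $b+1$ steps. So its value of $h_v$ is at least $(\beta/b)^{b+1}$. By (P), an update of a restless node increases $\Phi$ by at least $c$. Since $0\le\Phi\le\phi n$, there are at most $Cn$ such updates. They occur at rate $N_{\rm r}(s)$, which gives the first bound.

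That $v$ is restless is certified by the actions of at most $C$ nodes. So a restless node recovers at rate at most $C$, which gives the second bound. ∎

Fix a small $\delta>0$, and let $\tau$ be the first time $s\ge1$ at which fewer than $\delta n$ nodes are unsaturated, with $\tau=\infty$ if there is none. By Lemma 3 and (P), from time $\tau$ on we have $\Phi\ge\phi n(1-(b+1)\delta)$, and therefore $n-N_{\rm c}\le C\delta n$. We choose $\delta$ so that
$$N_{\rm c}\ge n/2\quad\text{at all times }s\ge\tau.\tag{9}$$

For a small source $K$, let $o_K=|K|(a-|K|+1)$ be its total number of outside links. Put
$$A(s)=\sum_{K\text{ small source of }X(s)}n^{-o_K}.$$

**Lemma 11.** *We have $\mathbb E\int_1^\tau A(s)\,\mathrm ds\le C$.*

*Proof.* Condition on the history up to a time $s\in[1,\tau)$. Take a small source $K$ of size $m$, an unsaturated node $i\notin K$, and a fixed set $B\subseteq x_i$ of size $a-m$. Let $\mathcal E_{K,i}$ be the event that the following happen during $(s,s+1]$.

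- The members of $K$ update once each, in a fixed order, and place their outside links on $B\cup\{i\}$. Then $i$ updates.
- Until that moment there is no other update in $K\cup\{i\}\cup x_i$, and no node outside $K$ chooses a node of $K\cup\{i\}$.

By Lemma 8, the forbidden updates have total rate at most $C$ in every configuration. As long as none occurs, $K$ stays a small source and $i$ stays unsaturated. Each prescribed update in $K$ then has rate at least $n^{-(a-m+1)}$. Hence $\mathbb P(\mathcal E_{K,i})\ge cn^{-o_K}$.

On $\mathcal E_{K,i}$ the update of $i$ increases $\Phi$ by at least $c$, by part 3 of Lemma 3. For fixed $i$, the events for different $K$ are disjoint. Each $K$ has at least $\delta n-a$ choices of $i$. So the conditional expectation of $\Phi(X(s+1))-\Phi(X(s))$ is at least $cnA(s)$. The claim follows by integrating over $s$, because
$$\int_1^\infty\big(\Phi(X(s+1))-\Phi(X(s))\big)\,\mathrm ds\le\phi n.\qquad∎$$

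### 5.3 Survival of the Cliques

*Proof of Theorem 4.* Condition on a configuration $X(1)$ as in Lemma 9, and mark $Y_1\ge cn$ full cliques that receive no link from outside.

A marked clique $Q$ is *hit* at the first time that $h_i(v)=\bar h$ for some $i\in Q$ and $v\notin Q$. Until then it is *intact*. By Lemma 3, the members of an intact clique are playing their unique best responses, so it remains a full clique. Let $Y(s)$ be the number of intact cliques.

An intact clique $Q$ reaches no outside node. So only free outside nodes choose its members, and
$$\mathbb P(\text{a given outside update chooses at least }k\text{ members of }Q)\le Cn^{-k}.\tag{10}$$

*Step 1: the structure of a hit.* Suppose that an update of $z$ hits $Q$ at the node $i$. Let $P$ be the set of nodes outside $Q$ with $h_i=\bar h$ after this update. By Lemma 3, every member of $P$ has out-degree $a$, links to $i$, and has all its links in $P\cup Q$.

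Every member of $P$ reaches or equals $z$, since its value of $h_i$ has just changed. So $z\in P$. As $z$ has chosen $i$, it is free, and it links to all other nodes that reach it. Therefore $P$ consists exactly of $z$ and the nodes that reach $z$, and $|P|\le a$. We call $P$ the *team* of the hit. It is determined by $z$ and the configuration before the update, and one update hits at most one clique.

If $|P|\ge2$, then $i$ is an out-neighbor of another member of $P$. By (10), each node $z$ causes such hits at rate at most $C/n$. A given node $v$ reaches at most $C$ nodes within $a$ steps. Hence, conditionally on the history up to any stopping time,
$$\mathbb P(v\text{ is in the team of a hit strictly before its next update})\le C/n.\tag{11}$$

*Step 2: three types of hits.*

**Type I: the team $P$ is not a clique just before the hit.** Then $|P|\ge2$, and we claim that $P$ contains a restless node at that moment. Each member is free, so it has an out-neighbor that cannot reach it. If no member were restless, each would link to all other nodes that reach it. Then $z$ would link to the rest of $P$, every member would be reached by all others, and $P$ would be a clique.

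Thus at most $CN_{\rm r}(s)$ nodes can cause a hit of type I, each at rate at most $C/n$. By Lemma 10, the expected total number of these hits is at most $C$.

For the other hits, $P$ is a small source just before the hit. Every member has updated since time $1$, because it links into $Q$. Let $v$ be the member whose latest update, counting the hitting one, is the oldest. Since that update, $x_v$ has been contained in $P\cup Q$ and has contained $i$.

**Type II: $P$ was not a small source just before that update of $v$.** Then $v\ne z$, and $P$ became a small source at some update before the hit and no earlier than that of $v$. Let $z'$ be the node that made it.

If $z'\notin P$, then $z'$ dropped its links into $P$. Just before, it reached $v$ without belonging to $x_v$, so $v$ was restless. If $z'\in P$, then just before, $z'$ was free and was reached by the rest of $P$, but did not link to all of it. So $z'$ was restless.

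No member of a small source is restless. So $P$ became a small source at a recovery of one of its members. Apply (11) to the members of the new source at each such recovery. By Lemma 10, the expected total number of hits of type II is at most $C$.

**Type III: $P$ was a small source just before that update of $v$.** Call every update of a member $v$ of a small source $K$ a *trial*, and charge the hit to its trial.

Put $k=a-|K|+1$. For a trial to be charged, $v$ must choose $k$ members of one intact clique. By (10), this has probability at most $CYn^{-k}$, where $Y$ is the current number of intact cliques. Each other member of $K$ must then choose $k$ members of the same clique, while it is intact and before $v$ updates again. Each does so at rate at most $Cn^{-k}$, whereas $v$ updates at rate one. Summing over the orders of these members, the trial is charged with conditional probability at most
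$$CYn^{-o_K}.\tag{12}$$

*Step 3: counting the halvings.* Let $\sigma_j$ be the minimum of $\tau$ and the first time $s\ge1$ at which $Y(s)\le2^{-j}Y_1$. Consider the hits in $(\sigma_j,\sigma_{j+1}]$.

Those of types I and II have expected number at most $C$. So do those of type III whose trial took place by time $\sigma_j$, by (11) summed over all $v$. For the rest we use (12). Altogether,
$$\mathbb E\big[\text{number of hits in }(\sigma_j,\sigma_{j+1}]\big]\le C+C\,2^{-j}Y_1\,\mathbb E\int_{\sigma_j}^{\sigma_{j+1}}A(s)\,\mathrm ds.$$

Fix $J$, and let $\mathcal F$ be the event that $Y(s)\le2^{-J}Y_1$ at some finite time $s\le\tau$. On $\mathcal F$, for each $j<J$, the interval $(\sigma_j,\sigma_{j+1}]$ contains at least $2^{-j-1}Y_1-1$ hits. Since $Y_1\ge cn$, Markov's inequality gives
$$\mathbb P(\mathcal F)\le C\,\mathbb E\int_{\sigma_j}^{\sigma_{j+1}}A(s)\,\mathrm ds+o(1).$$
Summing over $j<J$ and using Lemma 11, we obtain $\mathbb P(\mathcal F)\le C/J+o(1)$, with $C$ independent of $J$.

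Choose $J$ with $C/J<\varepsilon/2$. Outside $\mathcal F$, more than $2^{-J}Y_1$ cliques are intact throughout $[1,\tau)$. From time $\tau$ on, (9) applies. The last assertion of the theorem follows from part 4 of Lemma 1, since every full clique is a component. ∎

## 6 Conclusion

For homogeneous centrality games with $d\ge3$ links per node and $dn$ even, we have identified the strict and the recursive equilibria up to a vanishing fraction. They are the undirected regular graphs, whatever the discount factor, and so they are almost all connected. For the heterogeneous profiles of Theorem 1, the number of recursive equilibria has a threshold in the discount factor exactly when $b-1>(a-1)^2$. In all these cases, best response dynamics from a random network selects atypical equilibria, with order $n$ components.

We have not explained the jump near $\beta=0.65$ seen in the simulations of [7] for $d=7$. Theorem 2 shows that it does not reflect a change in the typical recursive equilibrium. Theorem 4 shows that, as $n\to\infty$, the number of components is of order $n$ on both sides of it. The constant in Theorem 4 is very small, and the theorem allows a giant component to coexist with the cliques. Whether such a component survives, and whether this depends on $\beta$, remains open. So does the extension of our results to unbounded out-degrees.

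## References

[1] D. Avis, K. Iwama, and D. Paku. Reputation games for undirected graphs. arXiv:1205.6683, 2012.

[2] E. A. Bender and E. R. Canfield. The asymptotic number of labeled graphs with given degree sequences. *Journal of Combinatorial Theory, Series A*, 24:296–307, 1978.

[3] B. Berger and P. W. Shor. Approximation algorithms for the maximum acyclic subgraph problem. In *Proceedings of the First ACM-SIAM Symposium on Discrete Algorithms*, pages 236–243, 1990.

[4] B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European Journal of Combinatorics*, 1:311–316, 1980.

[5] S. Brin and L. Page. The anatomy of a large-scale hypertextual Web search engine. *Computer Networks*, 30:107–117, 1998.

[6] M. Castaldo, C. Catalano, G. Como, and F. Fagnani. On a centrality maximization game. *IFAC-PapersOnLine*, 53(2):2844–2849, 2020.

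[7] C. Catalano, M. Castaldo, G. Como, and F. Fagnani. On a network centrality maximization game. *Mathematics of Operations Research*, 50(3), 2025. Statement numbers refer to arXiv:2211.03685.

[8] W. Chen, S.-H. Teng, Y. Wang, and Y. Zhou. On the α-sensitivity of Nash equilibria in PageRank-based network reputation games. In *Frontiers in Algorithmics*, pages 63–73, 2009.

[9] R. Cominetti, M. Quattropani, and M. Scarsini. The buck-passing game. *Mathematics of Operations Research*, 47(3):1731–1756, 2022.

[10] L. Dall'Asta, P. Pin, and A. Ramezanpour. Statistical mechanics of maximal independent sets. *Physical Review E*, 80:061136, 2009.

[11] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the American Mathematical Society*, 195(910), 2008.

[12] P. van der Hoorn, G. Lippner, and E. Mossel. The extreme upper tail for triangles in random regular graphs. arXiv:1904.02212, 2019.

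[13] J. Hopcroft and D. Sheldon. Network reputation games. Technical report, Cornell University, 2008.

[14] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[15] N. C. Wormald. Models of random regular graphs. In *Surveys in Combinatorics*, pages 239–298. Cambridge University Press, 1999.
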